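# Coefficients of Recursive Elementary Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

An elementary function whose coefficients are recursive real numbers is a recursive real-valued function. This paper asks about the converse: if a recursive real-valued function is given by an elementary formula with arbitrary real coefficients, can it be given by one with recursive coefficients?

We show that the converse holds on an interval if and only if the interval is compact. On every other interval there is a recursive elementary function such that the coefficients of every formula for it compute the halting problem. This is the worst that can happen: every recursive elementary function has a formula in which one coefficient is computable from the halting problem and all the others are recursive. If the function has a formula in which no radicand vanishes, the exceptional coefficient is unnecessary. We also show that formulas together with their coefficients are inferable in the limit from numerical data exactly on compact intervals.

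## 1 Introduction

A law found from numerical data can be reported as an algorithm or as a formula. Hirowatari and Arikawa [5] formalized the first kind of report. They defined recursive real-valued functions by algorithms on rational intervals, and studied their identification in the limit in the sense of Gold [4]. Their main example consists of the elementary functions with recursive real coefficients. These are generated by sums, products and compositions from

$$x,\quad -x,\quad 1/x,\quad e^x,\quad \log x,\quad \sin x,\quad \arctan x,\quad \sqrt{x},\quad \arcsin x$$

and the recursive constants. The square root and the arcsine have their closed domains.

We ask whether this example contains every recursive function that is elementary. In other words, suppose that a machine has found an algorithm for a law, and that the law has a formula. Does it have a formula whose coefficients can be computed?

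The coefficients of a particular formula need not be recursive. For instance, $\log(c_1e^x)+c_2$ equals $x$ whenever $c_2=-\log c_1$. So we must choose among the solutions of an equation, and computable equations can have solutions without having recursive ones (see [11]). A negative answer, in turn, has to exclude all formulas at once.

We obtain the following answer for a recursive elementary function $h$ on an interval $I$.

1. If $I$ is compact, every formula for $h$ admits recursive coefficients (Theorem 1).
2. If $I$ is not compact, every recursively enumerable degree is, for some such $h$, the least Turing degree of the coefficients of a formula for $h$ (Theorem 2).
3. On every interval, recursive coefficients together with one coefficient computable from the halting problem suffice (Theorem 3).
4. On every interval, recursive coefficients suffice if $h$ has a formula that never evaluates a square root or an arcsine at an end point of its domain (Theorem 4).

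The third statement is the main one. On a non-compact interval, the tuples that fit a given formula form an effective $G_\delta$ set, and in general such a set need not contain any arithmetical point. We therefore change the formula. We move the coefficients to recursive complex values by analytic continuation, and store the required branches in one real number. No conjecture of transcendental number theory is used.

Two earlier results are closest to ours. Ziegler [13] showed that a computable rational function can be written with computable coefficients. Laczkovich and Ruzsa [10], who call the present functions *naive-elementary*, showed that every sequence of integers is the sequence of values of such a function. We use an effective version of their theorem. The later work on the model of [5], such as [1, 6, 7], studies inferable classes and criteria of inference. To our knowledge, the degrees of the coefficients have not been considered.

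Section 2 fixes the terminology, and Section 3 treats compact intervals. Section 4 proves the lower bound and Section 5 the upper bounds. Section 6 applies the results to inductive inference, and Section 7 compares them with related work.

## 2 Elementary Functions

An *interval* is always non-degenerate, and its end points are rational or infinite. On such a domain, the recursive real-valued functions of [5] are the computable functions in the usual sense [12]. One direction follows from Proposition 2 of [5]. For the other, approximate the maximum and minimum on each input interval. A complex number is recursive if its real and imaginary parts are. Tuples carry the maximum norm, and *r.e.* means recursively enumerable.

**Definition 1** *A formula is a term built from variables and rational numbers by $+$, $\times$ and the functions displayed in Section 1. It is defined at a point if all its subterms have real values there, and it is total if it is defined everywhere.*

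*A function $h:I\to\mathbb R$ is elementary if there are a formula $F$ and a real tuple $c$ such that $F(c;x)$ is defined and equals $h(x)$ for all $x\in I$. We then write $h=F(c;\cdot)$ and call $c$ the coefficients.*

The expressions $|u|=\sqrt{u^2}$, $\max(u,v)$ and $\pi=4\arctan 1$ are total formulas. We treat $\arcsin u$ as an abbreviation of
$$2\arctan\frac{u}{1+\sqrt{1-u^2}},$$
which has the same domain.

We use the following standard facts. For the first two, see [2, 3].

**(F1)** On a compact box, a total formula is a continuous subanalytic function, and so is its maximum over one variable. The zero set in a compact box of a function analytic near the box is subanalytic. For compact subanalytic sets the following hold:

- The distance to the set is a subanalytic function.
- Continuous subanalytic maps do not raise dimension.
- If all fibres over a line have dimension at most $n$, the set has dimension at most $n+1$.
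- A subset of $\mathbb R^n$ of dimension less than $n$ is nowhere dense.

**(F2)** (Łojasiewicz inequality.) If $f$ and $g$ are continuous subanalytic functions on a compact box and $f^{-1}(0)\subseteq g^{-1}(0)$, then $|g|^\alpha\le C|f|$ for some $\alpha,C>0$.

**(F3)** (Effective Baire theorem.) A sequence of dense, uniformly effectively open subsets of $\mathbb R^n$ has a recursive common point in every open box.

Domain conditions can be removed at the cost of one parameter.

**Lemma 1** *From a formula $F(c;x)$ we can compute total formulas $\hat F(c,\rho;x)$ and $E(c,\rho;x)\ge0$ with the following properties.*

1. *Wherever $E=0$, the formula $F$ is defined and equals $\hat F$.*
2. *If $F(c;\cdot)$ is defined on a compact interval $J$, then $E(c,\rho;\cdot)=0$ on $J$ for all large $\rho$. Such a $\rho\in\mathbb N$ can be computed from $F$, $J$ and approximations of $c$.*

**Proof.** Working from the inside out, replace $1/u$, $\log u$ and $\sqrt u$ by
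$$\frac{u}{\max(u^2,e^{-\rho})},\qquad \log\max(u,e^{-\rho}),\qquad \sqrt{\max(u,0)}.$$
This gives $\hat F$. Let $E$ be the sum of $\max(v,w)-v$ over all the maxima $\max(v,w)$ so introduced. The first property follows by induction on subterms.

For the second, every subterm of $F(c;\cdot)$ is continuous on $J$ and computable from $c$. So we can compute a positive lower bound on $J$ for the squared denominators and for the arguments of the logarithms. It suffices that $e^{-\rho}$ is below this bound. □

## 3 Coefficients on Compact Intervals

**Theorem 1** *Let $I$ be compact and $h=F(c;\cdot)$ on $I$. Then $h=F(c';\cdot)$ for a tuple $c'$ computable from $h$. In particular, if $h$ is recursive, then $c'$ is recursive.*

**Proof.** Let $k$ be the length of $c$. For positive integers $\rho$ and $N$, put $B=[-\rho,\rho]^k$ and
$$\Delta(p)=\max_{x\in I}\bigl(|\hat F(p,\rho;x)-h(x)|+E(p,\rho;x)\bigr)\qquad(p\in B).$$
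The function $\Delta$ is computable from $h$, and $\Delta(p)=0$ implies $h=F(p;\cdot)$. Consider the following algorithm.

```
Algorithm: fit(F, ρ, N)
begin
  C := B;
  for n := 1, 2, ... do begin
    search in parallel for
      (i)  a rational p ∈ C with Δ(p) < 2^(-Nn),
      (ii) a positive lower bound for Δ on C;
    if (ii) is found first then fail;
    output p;
    C := {z ∈ B : |z − p| ≤ 2^(-n)}
  end
end.
```

In each round one of the two searches succeeds. If the algorithm never fails, its outputs $p_n$ converge to a point $c'$ with $|p_n-c'|\le 2^{1-n}$ and $\Delta(c')=0$.

It remains to find parameters for which it never fails. By Lemma 1, the set $V=\Delta^{-1}(0)$ contains $c$ for large $\rho$. Then $h=\hat F(c,\rho;\cdot)$, so $\Delta$ is subanalytic. Apply (F2) to $\Delta$ and the distance to $V$. For large $N$ we obtain
$$\Delta(p)<2^{-Nn}\ \Longrightarrow\ \operatorname{dist}(p,V)<2^{-n}\qquad(p\in B,\ n\ge1).$$
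With these parameters $C$ meets $V$ in every round, so search (ii) never succeeds. □

## 4 Coefficients That Compute the Halting Problem

We use three total formulas:
$$\|y\|=\frac{\arcsin|\sin\pi y|}{\pi},\qquad \operatorname{rd}(y)=y-\frac{\arcsin\sin2\pi y}{2\pi},\qquad \Lambda(y)=\max(0,1-|y|).$$
The first is the distance from $y$ to $\mathbb Z$. The second is the integer nearest to $y$ whenever $\|y\|\le1/4$. The integer translates of the third sum to $1$.

If a formula $T(y)$, possibly with further variables, is defined for all real $y$, then
$$\sum_{j\in\mathbb Z}\Lambda(y-j)\,T(j)=\sum_{i=0}^{3}\Lambda\Bigl(4\Bigl\|\frac{y-i}{4}\Bigr\|\Bigr)\,T\Bigl(i+4\operatorname{rd}\Bigl(\frac{y-i}{4}\Bigr)\Bigr).\tag{1}$$
Indeed, the $i$-th term on the right is the contribution of the integers $j\equiv i \pmod 4$. Thus the left side is given by a formula.

The next proposition is an effective form, with a single coefficient, of the interpolation theorem of Laczkovich and Ruzsa [10].

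**Proposition 1** *For each $l$ there is an $l$-tuple of formulas $S(\theta;y,z)$ with the following property. For every array $r:\mathbb Z^2\to\mathbb Q^l$ there is a real $\theta$, computable from the numerators and denominators of $r$, such that $S(\theta;\cdot,\cdot)$ is defined on $\mathbb R^2$ and equals $r$ on $\mathbb Z^2$.*

**Proof.** Every rational number has the form $(a-a')/(1+|a''|)$ with $a,a',a''\in\mathbb N$. The maps $n\mapsto 2n^2+n$ and $(p,q)\mapsto(p+q)^2+p$ yield a polynomial injection $\mathbb Z^3\to\mathbb N$ with decidable range. So it suffices to represent an arbitrary sequence $a_0,a_1,\dots$ of natural numbers by a fixed formula that is defined for all real values of its variable.

Choose integers $0=N_0<N_1<\cdots$ such that, for all $k\ge0$ and with $\beta_k=4^{N_{k+2}}$,
$$8a_i\le\beta_k\quad(i<N_{k+1}),\qquad N_{k+3}\equiv\sum_{i<N_{k+1}}a_i\beta_k^{\,i}\pmod{\beta_k^{N_{k+1}}}.$$
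Each $N_j$ is subject only to lower bounds and at most one congruence, all determined by its predecessors. Hence the sequence can be computed from $(a_i)$, and so can
$$\theta=\sum_{k\ge1}4^{-N_k}.$$

For $N_k\le n<N_{k+1}$ we have $\|4^n\theta\|=4^{n-N_{k+1}}(1+\varepsilon)$ with $0<\varepsilon\le1/3$. Also $\|4^n\theta\|>0$ for negative integers $n$. Therefore
$$\nu(y)=\operatorname{rd}\bigl(y-\log_4(\|4^y\theta\|+\|y\|)\bigr)$$
is defined on $\mathbb R$. Since $\log_4(4/3)<1/4$, we have $\nu(n)=N_{k+1}$ for $N_k\le n<N_{k+1}$.

Put $\beta=4^{\nu(\nu(y))}$ and $M=\nu(\nu(\nu(y)))$. At $y=n$ as above, these equal $\beta_k$ and $N_{k+3}$. The fractional parts of $M\beta^{-n}$ and $M\beta^{-n-1}$ are then at most $\beta/(8(\beta-1))<1/4$. Thus
$$\operatorname{rd}(M\beta^{-y})-\beta\operatorname{rd}(M\beta^{-y-1})$$
is defined on $\mathbb R$, and at $y=n$ it equals the $n$-th digit of $M$ in base $\beta$. This digit is $a_n$. □

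**Theorem 2** *Let $I$ be a non-compact interval and $W\subseteq\mathbb N$ an r.e. set. There is a recursive real-valued function $h$ on $I$ such that:*

1. *$h=H(\theta;\cdot)$ for a formula $H$ and a real $\theta$ computable from $W$.*
2. *Whenever $h=F(c;\cdot)$, the set $W$ is computable from $c$.*

**Proof.** Fix a rational $q\in I$. If $I$ is unbounded, let $\gamma(x)=\pm(x-q)$ with the appropriate sign. Otherwise let $\gamma(x)=(q-x_*)/(x-x_*)$, where $x_*$ is an end point outside $I$. In both cases we can compute rational points $x_j\in I$ with $\gamma(x_j)=j$ for all $j\ge1$.

Partition the positive integers effectively into blocks $Q_{k,n}$ $(k,n\in\mathbb N)$, where $Q_{k,n}$ has $k+1$ elements. Let $T_{k,1},T_{k,2},\dots$ effectively list the total formulas $\hat F(c,\rho;x)$ for which $c$ has length $k$ and $\rho$ is a numeral. Put
$$Y_{k,n,\ell}=\bigl\{(T_{k,i}(c;x_j))_{j\in Q_{k,n}} : i\le\ell,\ c\in[-\ell,\ell]^k\bigr\}\subseteq\mathbb R^{k+1}.$$
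By (F1) this compact set is nowhere dense. Its distance function is computable, uniformly in the indices. So we can compute a rational vector $v_{k,n,\ell}\notin Y_{k,n,\ell}$ of norm at most $2^{-\ell}$. Define
$$(a_j)_{j\in Q_{k,n}}=\begin{cases}v_{k,n,\ell}&\text{if $n$ enters $W$ at stage $\ell\ge1$,}\\ 0&\text{if } n\notin W,\end{cases}$$
and
$$h(x)=\sum_{j\ge1}a_j\,\Lambda(\gamma(x)-j).$$

Enumerating $W$ for $\ell$ stages determines $a_j$ within $2^{-\ell}$. Hence $h$ is recursive. With the oracle $W$ we can compute each $a_j$ as a fraction, so Proposition 1 and (1) give the first assertion.

Now let $h=F(c;\cdot)$ with $c$ of length $k$, and let $n$ be given. By Lemma 1 we can compute from $c$ an index $i$ such that
$$T_{k,i}(c;x_j)=h(x_j)=a_j\qquad(j\in Q_{k,n}).$$
Take an integer $\ell_0\ge\max(i,|c|)$. Then $(a_j)_{j\in Q_{k,n}}\in Y_{k,n,\ell}$ for all $\ell\ge\ell_0$. So $n$ cannot enter $W$ at any such stage, and the first $\ell_0$ stages decide whether $n\in W$. □

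**Example 1** *Let $I=\mathbb R$ and let $W$ be the halting problem. Then $h$ is a recursive polygonal function with rational vertices. It is elementary, and on each compact interval it has a formula with rational coefficients. Yet the coefficients of every formula valid on the whole line compute the halting problem.*

The same coding joins local formulas into a global one.

**Proposition 2** *Let $G(b,r;x)$ be a total formula, $b$ a real tuple, and $h:I\to\mathbb R$. Call $(J,r)$ a patch if $J$ is a bounded open interval, $r$ is a rational tuple, and $h=G(b,r;\cdot)$ on $J\cap I$. Suppose that an oracle $X$ enumerates patches whose intervals cover $I$. Then $h=H(b,\theta;\cdot)$ for a formula $H$ and a real $\theta$ computable from $X$.*

**Proof.** Let $\gamma(x)=|x|+\sum 1/|x-x_*|$, where $x_*$ ranges over the finite end points outside $I$. For each $n\in\mathbb Z$, compute a compact interval $K_n\subseteq I$ containing all $x\in I$ with $\gamma(x)\le n+1$.

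By compactness, $X$ can find an integer $M_n\ge1$ such that each interval $[(j-1)/M_n,(j+1)/M_n]$ meeting $K_n$ lies in the interval of an enumerated patch. Let $r_{n,j}$ be the tuple of that patch, and let $r_{n,j}=0$ for the other integers $j$. For $x\in I$ we have
$$h(x)=\sum_{n\in\mathbb Z}\Lambda(\gamma(x)-n)\sum_{j\in\mathbb Z}\Lambda(M_nx-j)\,G(b,r_{n,j};x),$$
because the weights sum to $1$ and each value of $G$ with non-zero weight is $h(x)$. Apply Proposition 1 to the array $(M_n,r_{n,j})$, and then apply (1) twice. □

## 5 Elimination of Non-Recursive Coefficients

Theorem 1 gives recursive coefficients on each compact subinterval, but they vary with the subinterval. To use Proposition 2 we need a single recursive tuple that works near every point, with only rational parameters varying. This section constructs such a tuple.

Call the germ of an analytic function at a point *effective* if it has a representative that is computable on an open rational box containing the point. The point itself need not be recursive.

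Effective germs are closed under arithmetic, composition, partial derivatives, real implicit functions, and holomorphic extension from $\mathbb R^d$ to $\mathbb C^d$. Indeed, bounds on the derivatives from Cauchy's estimates allow us to compute derivatives by finite differences and to sum the Taylor series at a nearby rational point. Implicit functions are computed by locating a unique zero.

**Definition 2** *A real tuple $t$ is generic if no non-zero effective germ at $t$ vanishes at $t$.*

The empty tuple is generic. A single real is generic if and only if it is not recursive, since isolated zeros of computable functions are recursive.

**Lemma 2**

1. *If $t$ is generic, then $(t,y)$ is generic for all but countably many reals $y$.*
2. *Every real tuple has the form $\phi(t)$, where $t$ is generic and $\phi$ is a tuple of real effective germs at $t$.*
3. *Let $g$ be a tuple of real effective germs at a generic point $p$, and let a formula $F$ be defined at $g(p)$. Then $F\circ g$ is defined near $p$, and all its subterms are effective germs at $p$.*

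**Proof.** Suppose that $t$ is generic and $(t,y)$ is not. Let $A$ be a non-zero real effective germ vanishing at $(t,y)$, represented on a box. For some rational $q$ the function $A(\cdot,q)$ is not identically zero, so $A(t,q)\ne0$. Hence $A(t,\cdot)$ has a zero of finite order $n\ge1$ at $y$. The implicit function theorem, applied to $\partial_y^{\,n-1}A$, gives an effective germ $\xi$ with $y=\xi(t)$.

There are only countably many effective germs at $t$, which proves the first assertion. For the second, take a maximal generic subtuple.

The third follows by induction on subterms. Only square roots need attention, and an effective radicand that is non-negative at $p$ is either positive at $p$ or the zero germ. □

We next pass from real formulas to complex equations.

**Definition 3** *A scheme is a finite list of equations, called lines, in unknowns $u_1,\dots,u_m$. The $j$-th line either sets $u_j$ equal to an input or to an element of $\mathbb Q(i)$, or has one of the forms*
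$$u_j=u_l+u_{l'},\quad u_j=u_lu_{l'},\quad u_ju_l=1,\quad u_j=e^{u_l},\quad e^{u_j}=u_l,\quad u_j^2=u_l$$
*with $l,l'<j$. The last two forms are logarithm lines and root lines. The components of a solution are called entries.*

*Given holomorphic inputs near a point $p$, a tower at $p$ is a solution, by holomorphic germs at $p$, of a scheme without root lines.*

Every formula $F(c;x)$ translates into a scheme with inputs $(c,x)$, by means of
$$\sin u=\frac{e^{iu}-e^{-iu}}{2i},\qquad e^{2i\arctan u}=\frac{1+iu}{1-iu}.$$
Evaluating $F$ gives the *standard solution*. It is continuous on the domain of $F$, its root entries are non-negative reals, and its last entry is $F$.

Any square root of a non-vanishing entry can be appended to a tower, as the exponential of half a suitable logarithm.

To list towers effectively, we *mark* each logarithm line of a scheme without root lines by a number $w\in\mathbb Q(i)$. We evaluate that line by
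$$u_j=w+\operatorname{Log}(u_le^{-w}),\qquad\text{defined when }\operatorname{Re}(u_le^{-w})>0,\tag{2}$$
where $\operatorname{Log}$ is the principal branch. For fixed computable holomorphic inputs on an open rational box, a marked scheme has an effectively open domain, on which its entries are holomorphic and computable. This holds uniformly in the marked scheme. Every tower at $p$ comes from a marked scheme, since we may take $|w-u_j(p)|<1$.

Call a continuous solution of a scheme *tame* if each root entry takes its values in a closed sector with vertex $0$ and angle less than $\pi$. Tame solutions can be translated back into real formulas.

**Lemma 3** *For each scheme with inputs $(b,x)$ there is a formula $G_0(\operatorname{Re}b,\operatorname{Im}b,r;x)$ with the following property. Let $b$ be a complex tuple and let $u$ be a tame solution on a neighbourhood of $x_0$ in $I$. Then, for some rational tuple $r$, the formula $G_0$ is defined and equals $\operatorname{Re}u_m$ on a neighbourhood of $x_0$ in $I$.*

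*For a scheme without root lines, $r$ is a list of marks, and $G_0$ gives the real part of the last entry wherever the marked scheme is defined.*

**Proof.** We express the real and imaginary parts of the entries one after another. Arithmetic and exponentials are immediate. For a logarithm line, use (2) with $|w-u_j(x_0)|<1$, together with
$$\operatorname{Log}z=\tfrac12\log|z|^2+i\arctan\frac{\operatorname{Im}z}{\operatorname{Re}z}\qquad(\operatorname{Re}z>0).$$

For a root line, tameness gives $\lambda_1,\lambda_2\in\mathbb Q(i)$, linearly independent over $\mathbb R$, such that $\operatorname{Re}(\lambda u_j)\ge0$ for $\lambda=\lambda_1,\lambda_2$. For these $\lambda$,
$$\operatorname{Re}(\lambda u_j)=\sqrt{\frac{|\lambda^2u_l|+\operatorname{Re}(\lambda^2u_l)}{2}}.$$
Moreover $u_j=\mu_1\operatorname{Re}(\lambda_1u_j)+\mu_2\operatorname{Re}(\lambda_2u_j)$ for suitable $\mu_1,\mu_2\in\mathbb Q(i)$. Let $r$ consist of the real and imaginary parts of all the numbers $w$, $\lambda$ and $\mu$. □

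The following continuation argument is related to Khovanskii's closure theorems for functions with countably many singularities [9].

**Lemma 4** *Let the inputs be holomorphic on a connected open set $\Omega\subseteq\mathbb C^n$, and let $p,p^*\in\Omega$. Suppose that every entry of a tower at $p^*$ that vanishes at $p^*$ is the zero germ. Then every tower at $p$ continues analytically, along some path in $\Omega$, to a tower at $p^*$.*

**Proof.** By induction on the lines we construct a connected complex manifold $\mathcal X$, a locally biholomorphic map $\mathcal X\to\Omega$, points over $p$ and $p^*$, and a holomorphic solution on $\mathcal X$ of the lines treated so far. At the point over $p$, this solution is to have the given germs. We start with $\mathcal X=\Omega$.

Only a reciprocal or a logarithm of an entry $u_l$ requires a change of $\mathcal X$. In that case $u_l$ is non-zero at the point over $p$, so none of its germs on $\mathcal X$ is zero. By the hypothesis it is also non-zero at the point over $p^*$. Remove its zero set. This leaves a connected manifold containing both points. Pass to the universal cover and lift the two points. The new entry now exists globally, with the prescribed germ.

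At the end, join the two points by a path in $\mathcal X$ and project the path to $\Omega$. □

For the rest of this section, let $h=F(c;\cdot)$ be recursive on $I$, and let $P$ be the scheme of $F$, with $m$ lines. Write $c=\phi(t)$ as in Lemma 2, with $t\in\mathbb R^d$. If $d=0$, then $c$ is recursive and both theorems below are trivial. So assume $d\ge1$. Fix an open rational box $D\subseteq\mathbb C^d$ containing $t$ on which $\phi$ is holomorphic and computable.

**Definition 4** *A point $s^*\in D$ is free over a real number $x_0$ if, in every tower at $s^*$ with inputs $(\phi(s),x_0)$, each entry with a real value at $s^*$ is a constant germ.*

Two recursive points suffice for all real numbers $x_0$. Computable points that are generic for an effective family of analytic conditions were also used by Jones and Servi [8].

**Lemma 5** *There are recursive points $s^1,s^2\in D$ such that, for every real $x_0$, at least one of them is free over $x_0$.*

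**Proof.** Call $(A,B,J)$ a *test* if the following conditions hold:

- $B\subseteq D$ is a closed rational box with non-empty interior, and $J$ is a compact interval.
- $A(s,x)$ is an entry of a marked scheme with inputs $(\phi(s),x)$ that is defined on $B\times J$.
- There is a rational point $p\in B$ with $\operatorname{Im}A(p,x)\ne0$ for all $x\in J$.

The set of tests is r.e. For two tests $(A,B,J)$ and $(A',B',J)$, put
$$Z=\{(s,s',x)\in B\times B'\times J:\ \operatorname{Im}A(s,x)=\operatorname{Im}A'(s',x)=0\}.$$
The fibre over each $x$ is a product of two zero sets of non-zero real analytic functions. It therefore has real dimension at most $4d-2$, and $\dim Z\le4d-1$. So the projection of $Z$ to $\mathbb C^{2d}=\mathbb R^{4d}$ is nowhere dense. By compactness its complement is effectively open, uniformly in the tests. By (F3), some recursive $(s^1,s^2)\in D^2$ avoids all these projections.

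Suppose that neither point is free over $x_0$. Then there are entries $A,A'$ of marked schemes such that $A(s^1,x_0)$ and $A'(s^2,x_0)$ are real, while $A(\cdot,x_0)$ and $A'(\cdot,x_0)$ are non-constant near these points. By the open mapping theorem, they take non-real values at rational points arbitrarily near $s^1$ and $s^2$, respectively. Hence small boxes $B\ni s^1$, $B'\ni s^2$ and a small interval $J\ni x_0$ give two tests with $(s^1,s^2,x_0)\in Z$. This is a contradiction. □

**Proposition 3** *Let $x_0\in I$ and let $s^*$ be free over $x_0$. On some neighbourhood of $x_0$ in $I$, the scheme $P$ has a tame solution with inputs $(\phi(s^*),x)$ whose last entry is $h$.*

**Proof.** *Case 1: $x_0$ is not recursive.* Then $x_0$ is generic and interior to $I$. By Theorem 1, $h$ has a formula with recursive coefficients near $x_0$. By Lemma 2(3), $h$ is analytic at $x_0$. Extend it holomorphically to an open disc $O$ centred at $x_0$ with $O\cap\mathbb R\subseteq I$.

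Choose a real $q\in O$ such that $(t,q)$ is generic. By Lemma 2(3), the standard solution with inputs $(\phi(s),x)$ consists of effective germs at $(t,q)$. The effective germ $u_m(s,x)-h(x)$ vanishes at $(t,q)$, so it is zero. Each root entry is the zero germ or does not vanish at $(t,q)$. Thus all the entries belong to a tower at $(t,q)$.

We check the hypothesis of Lemma 4 for $\Omega=D\times O$ and $p^*=(s^*,x_0)$. Let an entry $A$ of a tower at $p^*$ vanish at $p^*$. By freeness, $A(\cdot,x_0)=0$. So for each rational $p$ near $s^*$, the effective germ $A(p,\cdot)$ vanishes at the generic point $x_0$, and is therefore zero. By density, $A=0$.

Now continue the tower to $p^*$. The equations of $P$ and the identity $u_m=h$ persist. Each root entry is the zero germ or does not vanish at $p^*$. Setting $s=s^*$ therefore gives a tame solution near $x_0$.

*Case 2: $x_0$ is recursive.* Here $h$ may be singular at $x_0$. We transport its Puiseux expansions by a field embedding.

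Let $u_j(x)$ be the standard solution with inputs $(c,x)$. For each side $\pm$ of $x_0$ on which $I$ has points, we claim that
$$u_j(x_0\pm\tau^{2^m})=U_j^\pm(\tau)\qquad\text{for small }\tau\ge0,$$
where $U_j^\pm$ is a convergent power series in $\eta=\tau^{2^{m-j}}$. This follows by induction on $j$. Reciprocals and logarithms are applied only to series with non-zero constant term. At a root line, $U_l^\pm$ is a non-negative series in $\eta^2$. It is either zero or of the form $a^2\eta^{2n}(1+\cdots)$ with $a>0$. In the latter case $U_j^\pm=a\eta^n(1+\cdots)^{1/2}$, and we denote the leading coefficient $a$ by $a_j^\pm$.

The induction also shows that all coefficients lie in the field $L$ obtained from $\mathbb Q(i,c,x_0)$ by adjoining, in order, the numbers $u_j(x_0)$ at exponential and logarithm lines and the numbers $a_j^\pm$ at root lines. Each adjoined number is an exponential, a logarithm or a non-zero square root of an element already present.

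Perform the same operations on germs at $t$, starting from $\phi(s)$ and the constant $x_0$. We obtain a tower at $t$ whose values at $t$ generate $L$. Its entries are effective because $x_0$ is recursive. Since $t$ is generic, no non-zero element of the ring they generate vanishes at $t$. Hence they generate a field $\mathcal L$ of effective germs, and evaluation at $t$ is an isomorphism $\mathcal L\to L$.

By freeness and Lemma 4, this tower continues within $D$ to $s^*$. Polynomials in the continued entries are again entries of towers, so the non-zero ones do not vanish at $s^*$. Thus every element of $\mathcal L$ corresponds to an entry of a tower at $s^*$. Evaluation at $s^*$ gives a field embedding $\kappa:L\to\mathbb C$ with the following properties.

(a) $\kappa(c)=\phi(s^*)$. At each exponential or logarithm line, the numbers $\kappa(u_j(x_0))$ and $\kappa(u_l(x_0))$ satisfy the equation of that line.

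(b) If $a\in L$ is recursive, then $\kappa(a)=a$.

(c) If $\kappa(a)$ is real, then $\kappa(a)=a$.

Property (a) holds by construction. For (b), the germ corresponding to $a$, minus the constant $a$, is effective and vanishes at $t$, so it is zero. For (c), the continued germ is constant by freeness, so the original germ is the same constant.

Let $V_j^\pm$ be the formal series obtained by applying $\kappa$ to the coefficients of $U_j^\pm$. These series satisfy $P$ with inputs $(\phi(s^*),x_0\pm\tau^{2^m})$. For the algebraic lines this is clear. An equation $U'=e^U$ amounts to $U'(0)=e^{U(0)}$ together with the formal identity
$$U'=U'(0)\sum_{n\ge0}\frac{(U-U(0))^n}{n!},$$
and both are preserved, the first by (a). The series $V_j^\pm$ converge by induction, because a formal reciprocal, exponential, logarithm or square root of a convergent series converges.

On both sides the constant term is $\kappa(u_j(x_0))$. So $v_j(x_0\pm\tau^{2^m})=V_j^\pm(\tau)$ defines a continuous solution of $P$ near $x_0$.

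The function $\tau\mapsto h(x_0\pm\tau^{2^m})$ is computable and analytic on some $[0,\varepsilon]$. Its derivatives at $0$ are recursive, since one-sided difference quotients approximate them with error at most a constant times the step. By (b), $V_m^\pm=U_m^\pm$, that is, $v_m=h$.

Finally, consider a root entry $v_j$. On each side of $x_0$ it is either zero or its direction tends to that of $\kappa(a_j^\pm)$. If two such directions occur, they are not opposite. Otherwise $\kappa(a_j^+/a_j^-)$ would be a negative real, and (c) would give $a_j^+/a_j^-<0$. Hence, near $x_0$, the values of $v_j$ lie in a closed sector of angle less than $\pi$. □

**Theorem 3** *Let $h$ be a recursive elementary function on an interval $I$. Then $h=H(b,\theta;\cdot)$ for a formula $H$, a recursive tuple $b$, and a single real $\theta$ computable from the halting problem.*

**Proof.** Take $s^1,s^2$ from Lemma 5, and let $b$ list the real and imaginary parts of $\phi(s^1)$ and $\phi(s^2)$. This tuple is recursive. In the formula $G_0$ that Lemma 3 gives for $P$, substitute
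$$(1-r_0)\phi(s^1)+r_0\phi(s^2)$$
for the complex input, where $r_0$ is a new parameter. Make the result total by Lemma 1, and count $r_0$ and $\rho$ among the rational parameters. We obtain a total formula $G(b,r;x)$.

Let $x_0\in I$. One of $s^1,s^2$ is free over $x_0$. Apply Proposition 3 and Lemma 3 to it, and then Lemma 1 on a smaller compact neighbourhood in $I$. This shows that $x_0$ lies in the interval of a patch. So the patches cover $I$.

Since $h$ and $G(b,r;\cdot)$ are computable, the pairs $(J,r)$ that are not patches form an r.e. set. The halting problem therefore enumerates all patches, and Proposition 2 applies. □

By Theorem 2, on a non-compact interval an oracle can replace the halting problem in Theorem 3 only if it computes the halting problem. The next theorem locates the cause.

**Theorem 4** *Let $h=F(c;\cdot)$ be recursive on an interval $I$. Suppose that, for all $x\in I$, no argument of a square root in $F(c;x)$ is $0$ and no argument of an arcsine is $\pm1$. Then $h$ has a formula with recursive coefficients.*

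**Proof.** Replace each $\sqrt u$ by $\exp(\frac12\log u)$. Then $P$ has no root lines, and $h$ is analytic on $I$. Construct $G$ and $b$ as in Theorem 3. By Proposition 2 it suffices to enumerate, without an oracle, patches that cover $I$.

A *chart* is a marking of $P$, with inputs $(\phi(s),x)$, together with a bounded open rational box $B\times J\subseteq D\times\mathbb R$ whose closure lies in its domain. Call it *correct* if its last entry equals $h(x)$ on $B\times(J\cap I)$. Choose $q$ interior to $I$ with $(t,q)$ generic. As in Case 1 above, the standard solution gives a correct chart around $(t,q)$. Fix this chart.

Call two charts *adjacent* if corresponding entries differ by less than $1$ at some common rational point $(s,x)$ with $x$ interior to $I$. Two logarithms of the same number differ by a multiple of $2\pi i$. Hence, by induction on the lines, adjacent charts agree near that point. By the identity theorem, a chart adjacent to a correct chart is correct. Both the set of charts and the adjacency relation are r.e. So the charts reachable from the fixed one form an r.e. set of correct charts.

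Let $x_0\in I$, and let $s^*\in\{s^1,s^2\}$ be free over $x_0$. Follow the standard solution from $(t,q)$ to $(t,x_0)$ along $\{t\}\times I$. Its value there extends to a tower at $t$ with inputs $(\phi(s),x_0)$, which Lemma 4 continues to $s^*$. We obtain a continuous solution along a path from $(t,q)$ to $(s^*,x_0)$. By compactness it is represented by a finite sequence of charts, starting with the fixed one, in which consecutive charts agree at a point of the path. By continuity they are adjacent. Thus some reachable chart contains $(s^*,x_0)$.

Every reachable chart with $s^1\in B$ or $s^2\in B$ effectively yields a patch $(J,r)$. Here $r$ consists of the marks, the appropriate $r_0\in\{0,1\}$, and the number $\rho$ computed by Lemma 1 for the closure of $J$. These patches form an r.e. set and cover $I$. □

## 6 Inductive Inference of Formulas

As in [5], a *presentation* of $h$ is a sequence of closed rational rectangles, each meeting the graph of $h$, such that every point of the graph lies in arbitrarily small ones. An inductive inference machine (IIM) reads a presentation and outputs a sequence of guesses. A finite guess cannot contain an arbitrary real coefficient, so we let it contain a program that extracts the coefficients from the data.

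**Definition 5** *An IIM infers a formula for $h$ if, on every presentation $\sigma$ of $h$, its guesses converge to a pair $(F,\Phi)$ with the following property. The program $\Phi$, run with oracle $\sigma$, computes a tuple $c$ to any requested precision, and $h=F(c;\cdot)$.*

**Theorem 5** *For an interval $I$, the following are equivalent.*

1. *$I$ is compact.*
2. *Some IIM infers a formula for every elementary function on $I$.*
3. *Every recursive elementary function on $I$ has a formula with recursive coefficients.*

**Proof.** A recursive function has a recursive presentation, so 2 implies 3. By Theorem 2, 3 implies 1.

Let $I$ be compact and $h$ elementary. By Lemma 1 and (F2), applied on $I^2$, there is a positive integer $K$ with
$$|h(x)-h(x')|\le K|x-x'|^{1/K}\qquad(x,x'\in I).\tag{3}$$
Given such a $K$, we can compute $h$ from any presentation. Indeed, a sufficiently small rectangle lying over a rational point $x$ determines $h(x)$ to a prescribed precision, and (3) is a modulus of continuity. If (3) fails for some $K$, then two sufficiently small rectangles of the presentation eventually show this.

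To a quadruple $(F,\rho,N,K)$ associate the guess $(F,\Phi)$, where $\Phi$ runs `fit(F, ρ, N)` and evaluates $h$ in the way just described. The IIM simulates all these programs in parallel. It discards a quadruple when the data contradict (3) or when `fit` fails. At each step it outputs the guess of the first quadruple not yet discarded.

By the proof of Theorem 1, some quadruple is never discarded, so the guesses converge. For the final quadruple, (3) holds and `fit` never fails. Hence its program computes correct coefficients. □

## 7 Concluding Remarks

Hirowatari and Arikawa [5, 6] showed that every r.e. class of recursive real-valued functions on a fixed rational interval is inferable, whether or not the interval is closed. Applied to elementary functions, that method needs an effective list of the admissible coefficients, and the recursive reals as a whole have no such list. Theorem 5 needs no list, because its guesses may consult the data. It also shows that the end points matter once formulas are required. On $(0,1]$, the function of Theorem 2, with $W$ the halting problem, forms a one-element class for which an algorithm is trivially inferable and a formula with its coefficients is not.

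Theorem 1 extends Ziegler's result [13] on the coefficients of rational functions to all elementary formulas on a compact interval. Theorem 4 extends it, on arbitrary intervals, to the functions that Laczkovich and Ruzsa [10] call elementary in their narrower sense, although the formula we construct may belong to their wider class. For the wider class, which is the one used in [5], Theorems 2 and 3 show that the halting problem is exactly the oracle required.

Two questions remain open. We do not know whether every recursive elementary function has a least degree of coefficients, as the functions of Theorem 2 do. Nor do we know whether the hypothesis of Theorem 4 can be weakened to the analyticity of $h$ itself.
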